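# Finite termination and optimal order of gradient methods for nonquadratic unconstrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gradient method minimizes a strictly convex quadratic of $n$ variables in $n$ steps if its stepsizes are the reciprocals of the Hessian eigenvalues. We show that such termination does not require a quadratic objective. Let $f$ be twice continuously differentiable, with a local minimizer at which the Hessian has distinct positive eigenvalues. From every nearby point, at most $n$ gradient steps reach the minimizer exactly, and all of them satisfy the Armijo condition. From almost every nearby point, $n+1$ steps reach any prescribed point of $\mathbb R^n$. Two global results follow under the same type of eigenvalue condition. For strongly convex functions, the reachable set is an affine subspace that generalizes the Krylov space. For coercive Morse functions, finitely many Armijo steps lead from almost every initial point to a global minimizer. We then give two methods that obtain their stepsizes from models. The first uses regularized Taylor models of degree $p$ and has R-order at least $p^{1/n}$, which we prove to be optimal. The second uses only gradients to build its models and terminates on polynomials of any degree.

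**Keywords** Gradient method · Approximately optimal stepsize · Finite termination · Regularization model · Order of convergence

**Mathematics Subject Classification** 90C30 · 65K05 · 93B05

## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$
where $f$ is twice continuously differentiable with gradient $g$, and the gradient method
$$x_{k+1}=T_{\alpha_k}(x_k),\qquad T_\alpha(x)=x-\alpha g(x).\tag{1.2}$$
We write $g_k=g(x_k)$, and $\|\cdot\|$ is the Euclidean norm or the induced operator norm. For a list of stepsizes $w=(\alpha_0,\dots,\alpha_{d-1})$ we put
$$T_w=T_{\alpha_{d-1}}\circ\cdots\circ T_{\alpha_0},\qquad \pi_w(t)=\prod_{l<d}(1-\alpha_lt).$$
The *reachable set* $\mathcal R(x)$ consists of the points $T_w(x)$ for all finite lists of positive stepsizes. A number $\delta\in(0,1/2)$ is fixed throughout, and an *Armijo step* is one satisfying
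$$f(T_\alpha(x))\le f(x)-\delta\alpha\|g(x)\|^2.\tag{1.3}$$

The behavior of (1.2) changes greatly with the stepsize. Exact line search produces slow zigzagging [1]. The Barzilai–Borwein (BB) method [2] converges R-linearly on strictly convex quadratics [3], but fails to be superlinear on an open set of such problems in each dimension $n\ge4$ [4]. Gu [5, 6] recently obtained doubly exponential convergence on quadratics by reusing stepsizes cyclically.

Finite termination has been a main guide in designing stepsizes. For a quadratic with Hessian $A$ and minimizer $x^*$ one has $T_w(x)-x^*=\pi_w(A)(x-x^*)$, so the reciprocal eigenvalues give termination in $n$ steps. Yuan [7] found a computable stepsize with two-dimensional quadratic termination, and Huang, Dai and Liu [8] gave this property to the BB method. Xie, Liu, Sun and Yuan [9] treated three dimensions, and Fletcher's limited memory method [10] terminates on quadratics when its memory is large enough. All these results rest on the identity above. For nonquadratic $f$ the maps $T_\alpha$ do not commute, and an eliminated eigencomponent reappears at the next step. The classical guarantee for restarted conjugate gradient methods is likewise $n$-step quadratic convergence [11], rather than termination.

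Another guide is the approximately optimal stepsize of Liu, Liu and Dong [12], which minimizes a model of $f(x_k-\alpha g_k)$. Liu, Chu and Liu [13] derived such stepsizes from regularization models and found their method competitive with conjugate gradient software. They attributed this in part to the higher-order information in the models, and asked whether methods of this type can converge R-linearly or faster on general functions. Behind this lies a more basic question: as the model improves, what limit does the direction $-g_k$ itself impose? A perfect model of one step only recovers exact line search, so we let the model choose $n$ stepsizes together.

**Definition 1.1** Let $m$ be a continuously differentiable model of $f$ with $\nabla m(x_k)=g_k$, and let $T^m_w$ denote $T_w$ with $\nabla m$ in place of $g$. An *approximately optimal sweep* at $x_k$ is a minimizer of
$$\phi_k(w)=m\big(T^m_w(x_k)\big)\quad\text{over } w\in[0,\alpha_{\max}]^n.\tag{1.4}$$

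**Definition 1.2** A point $x^*$ is a *simple minimizer* if $g(x^*)=0$ and $\nabla^2f(x^*)$ has eigenvalues $0<\lambda_1<\dots<\lambda_n$.

Every minimizer with a positive definite Hessian becomes simple after almost any diagonal scaling of the variables (Remark 2.1).

**Contributions.**

(i) From every point near a simple minimizer, at most $n$ Armijo steps reach it exactly. From almost every such point, $n+1$ steps reach any point of $\mathbb R^n$ (Theorem 2.1).

(ii) For a strongly convex function with a simple minimizer and a locally Lipschitz Hessian, $\mathcal R(x_0)$ is the smallest affine subspace through $x_0$ to which $g$ is everywhere tangent (Theorem 2.2). Thus stepsizes alone reach every point that conjugate gradient or momentum methods can reach.

(iii) For a coercive Morse function whose local minimizers are simple, finitely many Armijo steps lead from almost every $x_0$ to a global minimizer (Theorem 2.3).

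(iv) Approximately optimal sweeps based on regularized Taylor models of degree $p$ converge with $n$-step order $p$ (Theorem 4.1). No deterministic rule with bounded stepsizes and local information at the iterates has a better R-order on the same function class (Theorem 5.1).

(v) A gradient method that builds its models from past gradients terminates on polynomials of unknown degree (Theorem 4.2).

The closest earlier work on reachability concerns the linear case. Jordan [14] studied reachable sets of linear iteration schemes, including Richardson's, and Tie [15] characterized near-controllability of the corresponding bilinear systems. For nonlinear objectives, Josz and Ouyang [16] showed that gradient descent can converge to any local minimum of a smooth semialgebraic function when the initial point may be chosen. Mudrik, Kaminer and Khargonekar [17] considered exact reachability for methods that freely combine past gradients. Here the initial point is given, each step has one free scalar, and the target is reached in finitely many steps. To our knowledge, (i)–(iii) are the first results of this kind for general nonquadratic functions.

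Section 2 proves termination and reachability. The two methods are stated in Section 3 and analyzed in Section 4. Section 5 contains the lower bound, and Section 6 discusses limitations and open questions.

## 2 Derivation of Terminating Stepsizes

The equation $T_w(x)=x^*$ has $n$ unknowns and $n$ components. A single application of the inverse function theorem does not solve it on a whole neighborhood of $x^*$, because some eigencomponents of $x-x^*$ may be far smaller than the nonlinear terms. We instead eliminate the components one at a time, with pivoting and rescaling, and keep the earlier stepsizes adjustable. We use the following standard form of the inverse function theorem.

**Lemma 2.1** *Let $\Phi$ be a $C^1$ map into $\mathbb R^d$, defined near the ball $\|\zeta\|\le\gamma$ of $\mathbb R^d$. Suppose that $\|D^{-1}\|\le b$, that $\|\Phi'-D\|\le1/(2b)$ on the ball, and that $\|\Phi(0)\|\le\gamma/(8b)$. Then $\Phi$ has a $C^1$ right inverse $\Theta$ on $\|u\|<\gamma/(4b)$, with $\|\Theta\|<\gamma$ and $\|\Theta'\|\le2b$.*

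**Proof** The map $\zeta\mapsto\zeta-D^{-1}(\Phi(\zeta)-u)$ is a $\frac12$-contraction that moves the origin by at most $3\gamma/8$. It therefore has a unique fixed point $\Theta(u)$ in the ball, of norm at most $3\gamma/4$. The remaining claims follow from $\|(\Phi')^{-1}\|\le2b$. ∎

**Lemma 2.2** *Let $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $0<\lambda_1<\dots<\lambda_n$. There are $\eta,K>0$, depending only on $A$ and $\delta$, with the following property. Suppose that $x\ne0$, $g(0)=0$, and $\|\nabla^2f(z)-A\|\le\eta$ for $\|z\|\le K\|x\|$. Then there are $d\le n$ and $w\in(0,2/\lambda_1)^d$ such that:*

*(a) $T_w(x)=0$, and all $d$ steps are Armijo steps;*

*(b) the derivative of $(x,w)\mapsto T_w(x)$ has rank $n$ at this pair;*

*(c) if $d=n$, then $\partial_wT_w(x)$ is invertible, and every point of some neighborhood of $0$ is reached from $x$ by $n$ Armijo steps.*

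**Proof** Put $\kappa=\lambda_n/\lambda_1$ and $K=2(5\kappa)^n$, and require $\eta\le\lambda_1$. A step of size at most $2/\lambda_1$ multiplies the norm by at most $5\kappa$, so all points below lie in the ball where the hypothesis holds. Fix $\gamma_0\in(0,1/2]$ and $\omega\ge1$ such that
$$|1-\lambda_i/\lambda_j|\ge2\gamma_0\quad(i\ne j),\qquad 16n\kappa^3/\omega^2\le(1-2\delta)/2.$$

*The inductive statement.* At stage $d$ we have a set $J$ of $d$ indices, a radius $\rho>0$, and $C^1$ maps $w(u)\in\mathbb R^d$ and $\psi(u)\in\mathbb R^{J^c}$, defined for $u\in\mathbb R^J$ with $\|u\|<\rho$, such that
$$T_{w(u)}(x)=(u,\psi(u)),\qquad\|\psi'\|\le\ell_d,\qquad\rho\ge c_d\|\psi(0)\|.\tag{2.1}$$
The constants $c_d,\ell_d>0$ depend only on $A$ and $\delta$. All steps of $w(u)$ are Armijo steps. Their sizes are, in some order, $(1+t_j)/\lambda_j$ with $j\in J$ and $|t_j|\le\gamma_0$.

Stage $0$ is given by $J=\emptyset$, $\psi(0)=x$, $\rho=\|x\|$ and $c_0=\ell_0=1$. We stop as soon as $\psi(0)=0$, which holds trivially at stage $n$. Suppose now that $\psi(0)\ne0$.

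*Pivoting.* Choose $j\notin J$ maximizing $\omega^j|\psi_j(0)|$, and put $s=|\psi_j(0)|$. Then
$$|\psi_i(0)|\le\omega^{j-i}s\quad(i\notin J),\qquad\rho\ge c_ds.\tag{2.2}$$
Let $0<\gamma<\min\{c_d,\gamma_0\}$. For $(v,t)\in\mathbb R^J\times\mathbb R$ with $\|(v,t)\|\le\gamma$, define
$$z(v)=\Big(v,\frac{\psi(sv)}s\Big),\qquad\alpha(t)=\frac{1+t}{\lambda_j},\qquad\Phi(v,t)=\frac1sT_{\alpha(t)}\big(sz(v)\big).$$
Below, $C$ denotes constants that depend only on $A$, $\delta$ and $\ell_d$, and in particular not on $s$, $\gamma$ or $\eta$. By (2.1) and (2.2), $\|z\|\le C$ and $\|z'\|\le C$. With $N(z)=g(sz)/s-Az$ we have
$$\Phi=(I-\alpha A)z-\alpha N(z),\qquad\|N(z)\|\le\eta\|z\|,\qquad\|N'(z)\|\le\eta.\tag{2.3}$$
In particular, $\|\Phi\|\le C$ and $\|\Phi'\|\le C$.

*Elimination.* Put $J_+=J\cup\{j\}$. The components of $(I-\alpha A)z$ indexed by $J_+$ are
$$\big(1-(1+t)\lambda_i/\lambda_j\big)v_i\quad(i\in J),\qquad -t\,z_j(v),$$
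and $|z_j(0)|=1$. Let $D$ be the diagonal matrix with entries $1-\lambda_i/\lambda_j$ for $i\in J$ and $-z_j(0)$. Then
$$\|D^{-1}\|\le b:=\frac1{2\gamma_0},\qquad\|\Phi_{J_+}'-D\|\le C(\gamma+\eta),\qquad\|\Phi_{J_+}(0)\|\le C\eta.$$
If first $\gamma$ and then $\eta$ are chosen small enough, Lemma 2.1 gives a right inverse $\Theta$ of $\Phi_{J_+}$. For $u\in\mathbb R^{J_+}$ with $\|u\|<\rho_+:=s\gamma/(4b)$, set
$$(v,t)=\Theta(u/s),\qquad w_+(u)=\big(w(sv),\alpha(t)\big),\qquad\psi_+(u)=s\,\Phi_{J_+^c}(v,t).$$
Then $T_{w_+(u)}(x)=(u,\psi_+(u))$, $\|\psi_+'\|\le2bC$ and $\|\psi_+(0)\|\le Cs$. This is (2.1) at stage $d+1$, with $\ell_{d+1}=2bC$ and $c_{d+1}=\gamma/(4bC)$. These constants do not depend on $\eta$.

*The Armijo condition.* By (2.2), for small $\gamma$ we have $|z_j|\ge1/2$ and $|z_i|\le2/\omega$ for every $i>j$. Hence $q=Az$ satisfies
$$\frac{q^TAq}{\|q\|^2}\le\lambda_j+\frac{4n\lambda_n^3/\omega^2}{\lambda_j^2/4}\le\lambda_j\Big(1+\frac{1-2\delta}2\Big).$$
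The gradient $\bar g=g(sz)$ satisfies $\|\bar g/s-q\|\le\eta\|q\|/\lambda_1$ by (2.3). Therefore, for small $\gamma$ and $\eta$,
$$\alpha\Big(\frac{\bar g^TA\bar g}{\|\bar g\|^2}+\eta\Big)\le1+\frac{1-2\delta}2+C(\gamma+\eta)\le2(1-\delta).$$
Taylor's formula with $\nabla^2f\preceq A+\eta I$ now gives (1.3) for the new step. This completes the induction. Only finitely many conditions were imposed on $\eta$, and all of them depend only on $A$ and $\delta$.

*Conclusion.* At the stopping stage take $w=w(0)$. Then (2.1) gives (a) and (c). For (b), the range of $\partial_wT_w(x)$ contains all vectors $(u,\psi'(0)u)$, while $\partial_xT_w(x)=\pi_w(A)+O(\eta)$. So the range of the full derivative contains the columns of
$$\begin{pmatrix}I&0\\ \psi'(0)&\operatorname{diag}(\pi_w(\lambda_i))_{i\notin J}\end{pmatrix}+O(\eta).$$
For $i\notin J$ we have $|\pi_w(\lambda_i)|\ge(\gamma_0/\kappa)^n$. The first matrix thus has a uniformly bounded inverse, and the sum is invertible for small $\eta$. ∎

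**Theorem 2.1** *A simple minimizer $x^*$ of $f$ has a neighborhood $U$ with the following properties.*

*(a) From every $x\in U$, at most $n$ Armijo steps, of sizes in $(0,2/\lambda_1)$, reach $x^*$.*

*(b) From almost every $x\in U$, every $y\in\mathbb R^n$ is reached by $n+1$ steps of positive size. If $f(y)<f(x^*)$, these can all be taken to be Armijo steps.*

**Proof** Choose orthonormal coordinates in which $x^*=0$ and $A=\nabla^2f(0)$ is diagonal. By continuity of the Hessian, Lemma 2.2 applies to all small $x\neq0$. This proves (a).

Fix $d<n$. The pairs $(x,w)\in\mathbb R^n\times(0,\infty)^d$ at which $T_w(x)=0$ and the full derivative has rank $n$ form a $C^1$ manifold of dimension $d$. Its projection to $\mathbb R^n$ has measure zero. By Lemma 2.2(b), the case $d=n$ therefore occurs for almost every $x\in U$. For such $x$, all points near $0$ are reached by $n$ Armijo steps.

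Now let $y$ be arbitrary. By the implicit function theorem, the equation $g(z)=\tau(z-y)$ has a solution $z(\tau)$ for small $\tau>0$, and $z(\tau)\to0$ as $\tau\downarrow0$. It satisfies
$$T_{1/\tau}(z(\tau))=y.\tag{2.4}$$
For this step, (1.3) reads $f(y)\le f(z(\tau))-\delta\tau\|z(\tau)-y\|^2$. If $f(y)<f(0)$, this holds for small $\tau$. ∎

**Remark 2.1** The number $n$ in (a) is already needed for quadratics.

The assumption of distinct eigenvalues cannot be dropped from (a). In polar coordinates on $\mathbb R^2$, let $f=r^2/2+e^{-1/r}h(\theta)$, where $h$ is smooth and $2\pi$-periodic with $h'<0$ on $[0,\pi]$. This function is smooth and $\nabla^2f(0)=I$. A step from the ray $\theta=0$ ends in the open upper half-plane. There $\partial_\theta f\ne0$, so the gradient is not radial and a second step cannot reach $0$.

The assumption can, however, be enforced by scaling. Let $A$ be positive definite with extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$. The discriminant of the characteristic polynomial of $DAD$ is a polynomial in the entries of the diagonal matrix $D$. It is not identically zero: for $D=\operatorname{diag}(t,\dots,t^n)$ with large $t$, the eigenvalues of $DAD$ lie one in each of the disjoint intervals $[\lambda_{\min}t^{2i},\lambda_{\max}t^{2i}]$.

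We turn to arbitrary initial points. Let $V(x_0)$ be the smallest affine subspace $V$ that contains $x_0$ and satisfies $x-g(x)\in V$ for all $x\in V$. It contains the iterates of every method that starts at $x_0$ and moves along linear combinations of the gradients it has evaluated. For a strictly convex quadratic, $V(x_0)$ is $x_0$ plus the Krylov space of $g_0$, and the eigenvalue hypothesis of the next theorem holds automatically.

**Theorem 2.2** *Let $f$ be strongly convex with minimizer $x^*$, and let $\nabla^2f$ be Lipschitz continuous near $x^*$. Then $x^*\in V(x_0)$, and the subspace $V(x_0)-x^*$ is invariant under $\nabla^2f(x^*)$. If $\nabla^2f(x^*)$ has distinct eigenvalues on this subspace, then*
$$\mathcal R(x_0)=V(x_0),$$
*and $x^*$ is reached from $x_0$ by finitely many Armijo steps.*

**Proof** Clearly $\mathcal R(x_0)\subset V(x_0)$. Steps of a small constant size are Armijo steps and converge to $x^*$, so $x^*\in V(x_0)$. Take $x^*=0$. Then $g$ maps the linear space $V(x_0)$ into itself, and hence so does $A=\nabla^2f(0)$. The case $x_0=0$ is trivial. Otherwise we restrict $f$ to $V(x_0)$, and so may assume that $V(x_0)=\mathbb R^n$ and that $A$ is diagonal with distinct entries. The last assertion now follows from Theorem 2.1(a).

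Let $G$ be the set of points $x$ for which some list $w$ of positive stepsizes has $T_w(x)=0$ and $\operatorname{rank}\partial_wT_w(x)=n$. If $x\in G$, then $\mathcal R(x)$ contains a neighborhood of $0$, and so $\mathcal R(x)=\mathbb R^n$ by (2.4). It remains to show that $x_0\in G$.

The set $G$ is open by the implicit function theorem, and nonempty by the proof of Theorem 2.1. Also $T_\alpha(x)\in G$ implies $x\in G$. Hence $Z=\mathbb R^n\setminus G$ is a closed proper subset that contains $0$, and $T_\alpha(Z)\subset Z$ for all $\alpha>0$.

*Step 1: the tangent cone.* Let $Y$ be the cone of all limits $u=\lim z_k/t_k$ with $z_k\in Z$ and $t_k\downarrow0$. Since $T_w(z_k)/t_k\to\pi_w(A)u$, we have $\pi_w(A)Y\subset Y$.

The map $w\mapsto(\pi_w(\lambda_i))_{i=1}^n$ vanishes at $w=(1/\lambda_1,\dots,1/\lambda_n)$ and has an invertible diagonal Jacobian there. Thus every small diagonal matrix has the form $\pi_w(A)$. It follows that the cone $Y$ is invariant under all diagonal matrices, so it is a union of coordinate subspaces. Moreover $T_{1/t_k}(z_k)\to-Au$, and therefore
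$$Y=-AY\subset Z.$$
Call the maximal coordinate subspaces in $Y$ its *components*. None of them is $\mathbb R^n$.

*Step 2: a rigidity property.* Let $B$ be an open ball centered at $0$, and let $F:B\to\mathbb R^n$ be a $C^1$ map with
$$F(0)=0,\qquad F'(0)\text{ diagonal},\qquad\|F'-I\|\le\tfrac12,\qquad F(Z\cap B)\subset Y.\tag{2.5}$$
We claim that
$$F(E\cap B)\subset E\ \text{ for every component }E,\qquad\text{and}\qquad Z\cap B\subset Y.\tag{2.6}$$

Let $x\in E\cap B$ and $u\in E$. Since $E\subset Z$, the points $F(x+tu)$ lie in one fixed component along some sequence $t\to0$. That component then contains $F(x)$ and $F'(x)u$. So the subspace $F'(x)E$ lies in the finite union $Y$, and hence in a single component.

The set of $x\in E\cap B$ with $F'(x)E=E$ is relatively closed and contains $0$. It is also relatively open. Indeed, at nearby points $F'(x)E$ contains a vector whose coordinates in $E$ are all nonzero, so a component containing it contains $E$ and therefore equals $E$. Thus $F'(x)E=E$ throughout $E\cap B$, and integration gives the first part of (2.6).

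Next let $z\in Z\cap B$, let $E$ be a component containing $F(z)$, and let $\bar z\in B$ be the orthogonal projection of $z$ onto $E$. The vector $F(z)-F(\bar z)$ lies in $E$. It differs from $z-\bar z\in E^\perp$ by at most $\|z-\bar z\|/2$. Hence $z=\bar z\in Y$, which proves (2.6).

*Step 3: a small ball.* We use the Koenigs–Sternberg construction of a linearizing map [18]. Choose $w$ with $\pi_w(A)=cI$ and $0<c<1/2$, and put $W=T_w$. As the Hessian is Lipschitz, $W'(x)=c(I+O(\|x\|))$. On a small ball $B$ we thus have $\|W(x)\|\le2c\|x\|$. The maps $F_k=c^{-k}W^k$ fix $0$, and their derivatives
$$F_k'(x)=\prod_{l<k}\big(I+O((2c)^l\|x\|)\big)$$
converge uniformly on $B$. So $F_k$ converges in $C^1$ to a map $F$ with $F'(0)=I$, and $\|F'-I\|\le1/2$ after shrinking $B$. For $z\in Z\cap B$, the definition of $Y$ gives $F(z)=\lim W^k(z)/c^k\in Y$. By Step 2, $Z\cap B\subset Y$.

*Step 4: large balls.* Fix $R>0$, and let $\mu I\preceq\nabla^2f\preceq LI$ on the ball of radius $R$, with $\mu>0$. On this ball $F=T_{1/(2L)}$ satisfies the first three conditions of (2.5), and $\|F(x)\|\le\theta\|x\|$ with $\theta=1-\mu/(2L)$. If $Z$ coincides with $Y$ in the ball of radius $\rho$, then the last condition of (2.5) holds in the ball of radius $\min\{\rho/\theta,R\}$. Finitely many applications of Step 2 therefore give (2.6) in the ball of radius $R$.

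Since $R$ is arbitrary, $Z=Y$ and $g(E)\subset E$ for every component $E$. If $x_0$ belonged to $Z$, then $V(x_0)$ would lie in a component, which is a proper subspace. Hence $x_0\in G$. ∎

For nonconvex functions we use the following result of Lee, Simchowitz, Jordan and Recht [19]. Let a $C^2$ function have an $L$-Lipschitz gradient, let $0<\alpha<1/L$, and let $\bar x$ be a stationary point whose Hessian has a negative eigenvalue. Then the initial points from which the iteration of $T_\alpha$ converges to $\bar x$ form a null set.

**Theorem 2.3** *Suppose that $f$ has bounded sublevel sets, that its Hessian is nonsingular at every stationary point, and that its local minimizers are simple. Then, for almost every $x_0$, we have $\mathcal R(x_0)=\mathbb R^n$, and finitely many Armijo steps lead from $x_0$ to a global minimizer.*

**Proof** It suffices to consider $x_0$ in a fixed sublevel set $S$. Multiply $f$ by a smooth compactly supported cutoff that equals $1$ on a ball containing all points within distance $1$ of $S$. The product $\tilde f$ has an $L$-Lipschitz gradient for some $L$. Take $0<\alpha<1/L$ with $\alpha\max_S\|g\|\le1$.

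The gradient step for $\tilde f$ with stepsize $\alpha$ is a $C^1$ diffeomorphism. On $S$ it coincides with $T_\alpha$ and is an Armijo step for $f$. The iterates therefore stay in $S$ and their gradients tend to zero. As $S$ contains only finitely many stationary points, the iterates converge to one of them. By [19], the limit is a local minimizer for almost every $x_0\in S$.

Preimages of null sets under a diffeomorphism are null. Hence, for almost every $x_0$, the iterates enter one of the neighborhoods $U$ of Theorem 2.1 at a point where (b) holds. This gives $\mathcal R(x_0)=\mathbb R^n$. If the local minimizer in $U$ is global, apply Theorem 2.1(a). Otherwise apply Theorem 2.1(b) with $y$ a global minimizer. ∎

## 3 Two Gradient Methods with Model-Based Sweeps

The stepsizes of Section 2 depend on $f$ at points not yet visited. We now compute them from a model instead. Both methods use the framework below and stop whenever $g_k=0$. A step of size zero is counted as an iteration. The summable allowance in Step 3 follows an idea of Li and Fukushima [20].

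**Algorithm 1**

- **Step 0.** Choose $x_0$ and $0<\alpha_{\min}\le\alpha_{\max}$. Set $k=0$ and $r=1$.
- **Step 1.** While $\|g_k\|>2^{-r}$, choose any trial stepsize in $[\alpha_{\min},\alpha_{\max}]$, for example the one in [13]. Halve it until (1.3) holds, take the step, and increase $k$ by one.
- **Step 2.** Compute a model $m$ and a sweep $w\in[0,\alpha_{\max}]^n$.
- **Step 3.** Put $\bar f=f(x_k)+2^{-r}$. Apply the stepsizes of $w$ in (1.2), increasing $k$ after each step. If a step would give a function value above $\bar f$, discard it and the rest of the sweep.
- **Step 4.** Increase $r$ by one and go to Step 1.

The two methods differ only in Step 2.

**Method I (regularization model).** Fix an integer $p\ge2$ and $\sigma\ge0$. Take the regularized Taylor model of [21],
$$m(z)=\sum_{l=0}^p\frac1{l!}D^lf(x_k)[z-x_k]^l+\frac{\sigma}{p+1}\|z-x_k\|^{p+1},\tag{3.1}$$
and let $w$ be any approximately optimal sweep (1.4). Here $p$ is the Taylor degree, so $p=2$ gives cubic regularization.

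**Method II (interpolation model).** Among all pairs of a polynomial $m$ and a sweep $w\in[0,\alpha_{\max}]^n$ such that
$$\nabla m(x_i)=g_i\quad(0\le i\le k),\qquad\nabla m\big(T_w^m(x_k)\big)=0,\tag{3.2}$$
choose one in which $m$ has the least degree.

**Remark 3.1** A pair satisfying (3.2) always exists. Take $w=(\alpha,0,\dots,0)$ such that $x_k-\alpha g_k$ is not an earlier iterate, and use Hermite interpolation. For each fixed degree, (3.2) is a semialgebraic feasibility problem. Method II uses no second derivatives, and it needs function values only for the tests in Steps 1 and 3.

## 4 Convergence Analysis

We use the following assumptions.

D1. $f$ is twice continuously differentiable and has bounded sublevel sets.

D2. If the sequence $\{x_k\}$ is infinite, one of its accumulation points is a simple minimizer $x^*$ with $\alpha_{\max}\ge2/\lambda_1$.

D3. $f\in C^p$, and $D^pf$ is locally Lipschitz continuous.

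**Lemma 4.1** *Suppose that D1 holds and that Algorithm 1 does not stop. Then $g_k\to0$, there are infinitely many sweeps, and only finitely many of them are cut short. If D2 also holds, then $x_k\to x^*$.*

**Proof** The sweeps increase $f$ by at most $\sum_r2^{-r}=1$ in total, so all iterates lie in $\{f\le f(x_0)+1\}$. All iterates and trial points therefore lie in a compact convex set, on which $g$ is $L$-Lipschitz for some $L$.

The stepsizes accepted in Step 1 are bounded below by some $\underline\alpha>0$, and each of these steps decreases $f$ by at least $\delta\underline\alpha\|g_k\|^2$. Hence every execution of Step 1 is finite, and the sum of $\|g_k\|^2$ over all such steps is finite.

During sweep $r$ we have $\|g_k\|\le(1+\alpha_{\max}L)^n2^{-r}$. Thus $g_k\to0$. The change of $f$ in any trial step of that sweep is $O(4^{-r})$, so no step is discarded when $r$ is large.

All accumulation points are stationary, so under D2 the point $x^*$ is isolated among them. Since $x_{k+1}-x_k\to0$, the set of accumulation points of this bounded sequence is connected. Hence $x_k\to x^*$. ∎

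In particular, D2 follows from D1 when the only stationary point of $f$ is a simple minimizer and $\alpha_{\max}\ge2/\lambda_1$.

**Theorem 4.1** *Suppose that D1–D3 hold and that Method I does not stop. Then the line search in Step 1 is used only finitely often. There are $C,c>0$ such that every sufficiently late sweep, starting at $x_k$, satisfies*
$$\|x_{k+n}-x^*\|\le C\|x_k-x^*\|^p,\tag{4.1}$$
*and $\|x_k-x^*\|\le\exp(-c\,p^{k/n})$ for all large $k$.*

**Proof** Consider a late sweep. By Lemma 4.1 it is completed, and $e=\|x_k-x^*\|$ is small. Put $A=\nabla^2f(x^*)$ and $M=1+2\alpha_{\max}\lambda_n$. Let $K$ be as in Lemma 2.2, and let $B$ be the closed ball about $x^*$ of radius $(1+2\max\{K,M^n\})e$. By Taylor's theorem, on $B$,
$$\|\nabla m-g\|\le Ce^p,\qquad\|\nabla^2m-A\|+\|\nabla^2f-A\|\le Ce,\tag{4.2}$$
with $C$ independent of the sweep.

For small $e$, the model is therefore $\lambda_1/2$-strongly convex on $B$. Its unique minimizer $\hat x$ on $B$ satisfies
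$$\|\hat x-x^*\|\le2\|\nabla m(x^*)\|/\lambda_1\le Ce^p<e.$$
Thus $\nabla m(\hat x)=0$ and $0<\|x_k-\hat x\|\le2e$.

A model step of size at most $\alpha_{\max}$ multiplies the distance to $\hat x$ by at most $M$. A true step multiplies the distance to $x^*$ by at most $M$. So for every $w\in[0,\alpha_{\max}]^n$ both trajectories from $x_k$ remain in $B$. In particular $\phi_k(w)\ge m(\hat x)$, with equality only if $T^m_w(x_k)=\hat x$.

By (4.2), Lemma 2.2 applies to $m$, with the origin at $\hat x$ and the axes along the eigenvectors of $A$. Its stepsizes, padded with zeros, attain equality. Hence every approximately optimal sweep has $T^m_w(x_k)=\hat x$.

Let $\Delta_l$ be the distance between the true and model iterates after $l$ steps. Then $\Delta_0=0$ and $\Delta_{l+1}\le M\Delta_l+\alpha_{\max}Ce^p$. Consequently
$$\|x_{k+n}-x^*\|\le\Delta_n+\|\hat x-x^*\|\le Ce^p,$$
which is (4.1).

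For late sweeps it follows that $\|g_{k+n}\|\le\|g_k\|/2\le2^{-r-1}$, so Step 1 takes no further steps. Iterating (4.1) and using the bounded growth within each sweep gives the last assertion. ∎

**Theorem 4.2** *Let $f$ be a polynomial, and suppose that D1 and D2 hold. Then Method II stops at a stationary point after finitely many iterations.*

**Proof** Suppose that it does not stop. Let $\mathcal I_k$ be the set of polynomials $m$ with $\deg m\le\deg f$ and $\nabla m(x_i)=g_i$ for $i\le k$. These sets form a decreasing sequence of finite-dimensional affine spaces, each containing $f$.

By Lemma 4.1, all late sweeps are completed and start near $x^*$. By Theorem 2.1(a), the polynomial $f$ then satisfies (3.2) with a suitable sweep. Since the chosen model $m$ has least degree, $m\in\mathcal I_k$.

If also $m\in\mathcal I_{k+n}$, then $\nabla m$ and $g$ agree at $x_k,\dots,x_{k+n}$. The true and model trajectories then coincide, and (3.2) gives $g_{k+n}=0$, contrary to our assumption. Hence $\dim\mathcal I_{k+n}<\dim\mathcal I_k$ for every late sweep, which is impossible. ∎

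For example, with $\alpha_{\max}\ge6$, Method II finds the exact minimizer of Rosenbrock's function $100(x_2-x_1^2)^2+(1-x_1)^2$ from every initial point.

## 5 Optimality of the Order

A *local stepsize rule* is a deterministic rule that chooses $\alpha_k\in[0,\alpha_{\max}]$ from the germs of $f$ at $x_0,\dots,x_k$. It may thus use every derivative that exists at those points, with unlimited memory and computation. The sweeps of Method I are generated by such a rule. The proof below hides the minimizer at successive scales, in the spirit of the resisting oracles of Nemirovsky and Yudin [22].

**Theorem 5.1** *Let $p\ge2$ and $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $0<\lambda_1<\dots<\lambda_n$. For every local stepsize rule and every $x_0$, there is a strongly convex $f\in C^p$, with Lipschitz continuous $D^pf$ and with Hessian $A$ at its minimizer $x^*$, such that for some $C>0$*
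$$\|x_k-x^*\|\ge\exp(-C\,p^{k/n})\qquad\text{for all }k\ge0.$$

**Proof** *Construction.* Let $r_j=8^{-j}$, let $0<\eta\le1/(16\sqrt n)$ be small, and let $\xi_j\in\{-\eta r_j^p,\eta r_j^p\}^n$ for $j\ge0$. Put $y_j=\sum_{l<j}\xi_l$ and $x^*=\sum_l\xi_l$, so that $\|x^*-y_j\|\le r_j/8$. Take a smooth function $\chi$ with $\chi(z)=1$ for $\|z\|\le1/2$ and $\chi(z)=0$ for $\|z\|\ge1$. Define
$$h_j(x)=\chi\Big(\frac{x-y_j}{r_j}\Big)(x-y_j)^TA\xi_j,\qquad f^{(j)}(x)=\tfrac12x^TAx-\sum_{l<j}h_l(x),\qquad f=\lim_{j\to\infty} f^{(j)}.$$

For $l\le p+1$ we have $\|D^lh_j\|\le C\eta r_j^{p+1-l}$, so the series $\sum h_j$ converges in $C^p$. The function $h_j$ is affine for $\|x-x^*\|\le3r_j/8$ and vanishes for $\|x-x^*\|\ge9r_j/8$. The shells between these radii are pairwise disjoint. Hence the derivatives $D^{p+1}f^{(j)}$ are uniformly bounded, $D^pf$ is Lipschitz, and
$$\|\nabla^2f(x)-A\|\le C\eta\min\{1,\|x-x^*\|^{p-1}\}.$$
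Also $g(x^*)=Ax^*-\sum_jA\xi_j=0$. For small $\eta$, then, $f$ has the stated regularity and convexity, and
$$\|g(x)-A(x-x^*)\|\le C\|x-x^*\|^p\qquad\text{for all }x.\tag{5.1}$$

*Choice of signs.* Let $x_k^{(j)}$ be the iterates of the rule applied to $f^{(j)}$. They depend only on $\xi_0,\dots,\xi_{j-1}$. Put $s(j,k)=n+k+\lceil2\log_2(j+2)\rceil$. We claim that the signs can be chosen so that
$$\big|(x_k^{(j)}-x^*)_i\big|>\tfrac\eta2\,r_{j+s(j,k)}^p\qquad\text{for all }i,j,k.\tag{5.2}$$

Choose all signs independently and uniformly. If two sign sequences for coordinate $i$ first differ at index $l$, the corresponding values of $x_i^*$ differ by more than $\eta r_l^p$. Given $\xi_0,\dots,\xi_{j-1}$, failure of (5.2) for a triple $(i,j,k)$ therefore determines $s(j,k)+1$ further signs. The probability that any failure occurs is at most
$$n\sum_{j,k\ge0}2^{-s(j,k)-1}\le n2^{-n}\sum_{j\ge0}(j+2)^{-2}<1.$$
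This proves the claim. Fix signs satisfying (5.2).

*One step.* Put $e_k=\|x_k-x^*\|$, $\rho_k=\min\{1,e_0,\dots,e_k\}$ and $a_k=-\ln\rho_k$. By (5.2), $\rho_0>0$. Suppose that $\rho_k>0$, and let $j$ be the least index with $9r_j/8<\rho_k$. Then $r_j\ge\rho_k/9$ and $j\le a_k+2$. The functions $f$ and $f^{(j)}$ agree near $x_0,\dots,x_k$, so $x_{k+1}=x^{(j)}_{k+1}$. By (5.2),
$$\min_i|(x_{k+1}-x^*)_i|\ge\exp(-pa_k-b_k),\qquad b_k=C\big(1+k+\ln(1+a_k)\big).\tag{5.3}$$
In particular $\rho_{k+1}>0$, so (5.3) holds for every $k$.

*The next $n-1$ steps.* Let $1\le l\le n$. By (5.1) and the boundedness of the stepsizes,
$$x_{k+l}-x^*=\pi(A)(x_{k+1}-x^*)+O(e_{k+1}^p),$$
where $\deg\pi\le n-1$ and $\pi(0)=1$. Lagrange interpolation at $\lambda_1,\dots,\lambda_n$ shows that $\max_i|\pi(\lambda_i)|\ge c>0$, with $c$ depending only on $A$. Hence
$$e_{k+l}\ge c\exp(-pa_k-b_k)-Ce_{k+1}^p\qquad(1\le l\le n).$$
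According to whether or not the subtracted term is at least half of the first term, we obtain
$$a_{k+1}\le a_k+b_k+C\qquad\text{or}\qquad a_{k+n}\le pa_k+b_k+C.\tag{5.4}$$

*Conclusion.* The sequence $a_k$ is nondecreasing, so both cases of (5.4) give $1+a_{k+1}\le C(1+a_k+k)$. Thus $\ln(1+a_k)=O(1+k)$, and $b_k=O(1+k)$.

Put $z_k=a_kp^{-k/n}$. By (5.4), for each $k$ there is $k'\in\{k+1,k+n\}$ with
$$z_{k'}\le z_k+C(1+k)p^{-k/n}.$$
The last terms are summable over $k$. Starting from $k=0$, we obtain a sequence of indices with gaps at most $n$ along which $z_k$ is bounded. By monotonicity of $a_k$, it follows that $a_k\le Cp^{k/n}$ for all $k$. ∎

Theorems 4.1 and 5.1 determine the best local iteration count of these rules on functions with a Lipschitz $p$th derivative and a simple minimizer. To reach accuracy $\varepsilon$, it is
$$\frac n{\ln p}\,\ln\ln\frac1\varepsilon+O(1),$$
where the constant depends on the problem and the method but not on $\varepsilon$. For $p=2$ this matches the $n$-step quadratic convergence of restarted conjugate gradient methods.

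## 6 Conclusion and discussion

Termination in $n$ steps, known for quadratics, holds near every simple minimizer of a twice continuously differentiable function, and it is compatible with a monotone Armijo line search. The negative gradient direction therefore places no limit on what a sweep of $n$ steps can achieve there. The order of the sweep is set by the accuracy of the model, which gives a precise form to the view of Liu, Chu and Liu [13] that better models should yield better stepsizes.

The results assume exact arithmetic. The neighborhood in Theorem 2.1 depends on the eigenvalue gaps and may be very small when $n$ is large. The iteration counts omit the cost of solving (1.4) or (3.2), so we make no claim that the two methods are competitive in computing time. Theorem 2.3 is an existence result and does not give an efficient algorithm for global optimization. Our rates also do not apply to the one-step rules of [13] themselves.

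Three questions remain open.

(i) Does every smooth strongly convex function admit finite termination from every initial point, even with repeated eigenvalues? By Remark 2.1, more than $n$ steps may be needed.

(ii) How large can the neighborhood in Theorem 2.1 be in terms of $n$, the condition number and the eigenvalue gaps?

(iii) Does Theorem 5.1 remain true for unbounded stepsizes?

## References

1. Akaike, H.: On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. Ann. Inst. Statist. Math. 11, 1–16 (1959)
2. Barzilai, J., Borwein, J.M.: Two-point step size gradient methods. IMA J. Numer. Anal. 8, 141–148 (1988)
3. Dai, Y.H., Liao, L.Z.: R-linear convergence of the Barzilai and Borwein gradient method. IMA J. Numer. Anal. 22, 1–10 (2002)
4. Li, D., Jiang, X., Hong, M.: Barzilai–Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$. arXiv:2607.21579 (2026)
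5. Gu, R.: Doubly exponential convergence of the cyclic steepest descent method for strictly convex quadratics in arbitrary dimensions. arXiv:2609.25800 (2026)
6. Gu, R.: Superlinear convergence of cyclic gradient methods with historical Ritz step sizes. arXiv:2610.32705 (2026)
7. Yuan, Y.X.: A new stepsize for the steepest descent method. J. Comput. Math. 24, 149–156 (2006)
8. Huang, Y.K., Dai, Y.H., Liu, X.W.: Equipping the Barzilai–Borwein method with the two dimensional quadratic termination property. SIAM J. Optim. 31, 3068–3096 (2021)
9. Xie, Y., Liu, J.P., Sun, C., Yuan, Y.X.: New gradient methods with 3-dimensional quadratic termination. arXiv:2602.13141 (2026)
10. Fletcher, R.: A limited memory steepest descent method. Math. Program. 135, 413–436 (2012)
11. Cohen, A.I.: Rate of convergence of several conjugate gradient algorithms. SIAM J. Numer. Anal. 9, 248–259 (1972)
12. Liu, Z., Liu, H., Dong, X.: An efficient gradient method with approximate optimal stepsize for the strictly convex quadratic minimization problem. Optimization 67, 427–440 (2018)
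13. Liu, Z., Chu, W., Liu, H.: Two efficient gradient methods with approximately optimal stepsizes based on regularization models for unconstrained optimization. arXiv:1907.01794
14. Jordan, J.: Reachable Sets of Numerical Iteration Schemes: A System Semigroup Approach. Dissertation, Universität Würzburg (2008)
15. Tie, L.: On near-controllability, nearly-controllable subspaces, and near-controllability index of a class of discrete-time bilinear systems: a root locus approach. arXiv:1401.6651 (2014)
16. Josz, C., Ouyang, W.: Reachability of gradient descent. arXiv:2509.12165 (2025)
17. Mudrik, L., Kaminer, I., Khargonekar, P.P.: First-order optimization as minimum-time control. arXiv:2608.13915 (2026)
18. Sternberg, S.: Local contractions and a theorem of Poincaré. Amer. J. Math. 79, 809–824 (1957)
19. Lee, J.D., Simchowitz, M., Jordan, M.I., Recht, B.: Gradient descent only converges to minimizers. In: Conference on Learning Theory, 1246–1257 (2016)
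20. Li, D.H., Fukushima, M.: A derivative-free line search and global convergence of Broyden-like method for nonlinear equations. Optim. Methods Softw. 13, 181–201 (2000)
21. Birgin, E.G., Gardenghi, J.L., Martínez, J.M., Santos, S.A., Toint, Ph.L.: Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. Math. Program. 163, 359–368 (2017)
22. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
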